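\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{Exact jump-sparse and sparse recovery from\\ incomplete Gaussian-blurred data with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational signal of length $n$ with at most $k$ jumps, or at most $k$ non-zero entries, is blurred by a Gaussian of width $\sigma$ and sampled at $m$ grid points. Up to $(1/2-\eps)m$ samples are replaced by arbitrary values, and the others are exact. We show that a deterministic polynomial-time algorithm recovers the signal as soon as $m\ge C_\eps k\log^3(2n(1+\sigma))$. No assumption is made on the separation, signs or relative sizes of the jumps, on the choice of the sampled grid points, or on the positions of the outliers. The fraction $1/2$ is optimal, and the dependence on $k$ is optimal up to the logarithmic factors. For integer signals, the uncorrupted samples may carry exponentially small errors. As a consequence, $k$-term rational polynomials of degree at most $n$ can be interpolated, in time polynomial in $n$, from $(2+\eps)e+O_\eps(k\log^3 n)$ values of which $e$ are wrong. The earlier efficient decoders known to us need on the order of $ke$ values.
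\end{abstract}

\begin{IEEEkeywords}
Jump-sparsity, sparsity, inverse Potts functional, deconvolution, impulsive noise, incomplete data, sparse interpolation.
\end{IEEEkeywords}

\section{Introduction}

We study the recovery of a signal $x\in\R^n$ with few jumps, or with few non-zero entries, from measurements
\begin{equation}\label{eq:A}
 b=Ax+\text{noise},\qquad A_{ij}=q^{(t_i-j)^2},\qquad q=e^{-1/(2\sigma^2)}.
\end{equation}
Here $1\le t_1<\dots<t_m\le n$ are integers. Thus the signal is blurred by a Gaussian and observed on an arbitrary part of the grid. The noise we have in mind is impulsive: an unknown set of measurements is replaced by unrelated values.

Storath, Weinmann and Demaret \cite{SWD} approach such problems through the inverse Potts functional
\begin{equation}\label{eq:potts}
 P_\gamma(x)=\gamma\|\nabla x\|_0+\|Ax-b\|_p^p,
\end{equation}
where $\|\nabla x\|_0$ is the number of jumps, and through its sparse counterpart with penalty $\|x\|_0$. They prove that the minimization is NP-hard for general matrices. They also give an ADMM iteration which converges, though without a guarantee on its limit. In their experiments it reconstructs Gaussian-blurred signals almost perfectly from about half of the samples, even when $25$ to $30$ percent of these are destroyed.

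This raises the question of whether efficient recovery in this situation is confined to favorable examples. It is not clear that it should be possible in general. For a wide kernel, neighboring columns of $A$ are almost parallel, and nearby jumps of opposite sign almost cancel. For a narrow kernel, all samples near a jump may be missing, or may have been replaced by the samples of another signal.

We show that none of this is a computational obstacle, provided that the uncorrupted samples are exact or very accurate. \emph{Every} signal with $k$ jumps can be recovered in polynomial time from \emph{any} $C_\eps k\log^3(2n(1+\sigma))$ or more samples, of which \emph{any} fraction up to $1/2-\eps$ may be destroyed. The same holds for sparse signals.

\subsection{Proposed approach}

After a rescaling, a Gaussian-blurred sparse signal is a short sum of real exponentials. We maintain a sparse estimate of the signal, so that the residual is again such a sum. In each round, the samples vote on statements of the form ``entry $j$ of the estimate is too small'' or ``too large''.

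The votes come from local fits on a hierarchy of blocks of consecutive samples. We prove that, for every non-zero sparse residual, almost every uncorrupted sample lies in a block with two properties. First, the residual divided by one of its own terms is moderately bounded on a large complex neighborhood of the block. Second, few of its terms are significant there. The suitable block size varies with the position and with the residual. On such a block a list decoding step finds the residual despite the outliers. A lower bound for exponential sums shows that wrong fits attract few uncorrupted samples.

Hence a majority of the votes is correct, although we cannot tell which ones. We pass all votes to a multiplicative update rule, which reaches the true signal and keeps all intermediate estimates sparse.

\subsection{Relation to deconvolution and sparse interpolation}

Guarantees for convex methods typically require the spikes or jumps to be separated \cite{CF}. The closest result for the model \eqref{eq:A} is due to Bernstein and Fernandez-Granda \cite{BF}. They prove exact recovery of spikes by $\ell^1$ minimization when the spikes are separated by a multiple of $\sigma$ and each has two samples nearby. They also treat outliers, under a separation condition on the outliers. For non-negative spikes and no outliers, separation is not needed \cite{SRR}. Dynamic programming applies to $\ell^0$ problems of small bandwidth \cite{BC,BFGK}, but the effective bandwidth of \eqref{eq:A} grows with $\sigma$. Later iterative methods for \eqref{eq:potts} have guarantees of local optimality \cite{KSW}.

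Prony's method needs no separation, and it applies to Gaussian blur \cite{VMB}. However, it requires $2k$ equally spaced correct samples. In its algebraic form it is the sparse polynomial interpolation of Ben-Or and Tiwari \cite{BT}. Interpolation with $e$ wrong values was studied by Comer, Kaltofen and Pernet \cite{CKP}, who use $2k(2e+1)$ evaluations. Kaltofen and Pernet \cite{KP} observe that $2k+2e$ evaluations at positive real points determine the polynomial, by Descartes' rule of signs. This leaves open whether one can decode efficiently at anything close to that length. The best polynomial-time result known to us is the list decoder of Kaltofen and Yang \cite{KY}, with $\lfloor 4e/3+2\rfloor k$ evaluations.

These decoders tolerate a fraction $O(1/k)$ of errors. We raise this fraction to $1/2-\eps$ and allow an arbitrary pattern of missing samples. In return, we need rational coefficients, positive evaluation points and a degree bound, which enters the running time polynomially. The algebraic decoders work over general fields.

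Several of our tools are borrowed. The passage from Gaussians to exponentials is used in \cite{VMB}. Our list decoding step is an analytic version of the bivariate interpolation method of \cite{ALRS,Sudan}; see \cite{AK} for earlier work on noisy real data. The update rule is a form of probabilistic bisection \cite{Horstein}, analyzed as in \cite{LW}.

\subsection{Outline of the paper}

Section~\ref{sec:results} states the results. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:proofs} contains the proofs.

\section{Exact recovery and its relation to Potts functionals}\label{sec:results}

Running times count bit operations. We therefore take $q\in(0,1)$ and the data to be rational. We fix a rational $\eps\in(0,1/2)$; the polynomial time bounds may depend on it. Throughout, $k\ge1$ and
\begin{equation}\label{eq:Lambda}
 \rho=q^{-2},\qquad \Lambda=\Big\lceil\log_2\frac{4n}{1-1/\rho}\Big\rceil .
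\end{equation}
Since $1/(1-1/\rho)\le1+\sigma^2$, we have $\Lambda=O(\log(2n(1+\sigma)))$. We speak of the \emph{jump model} if the signal is known to satisfy $\|\nabla x\|_0\le k$, and of the \emph{sparse model} if it is known to satisfy $\|x\|_0\le k$.

\begin{theorem}\label{thm:main}
There is an integer $C=2^{O(1/\eps^2)}$ such that the following holds in both models. Let $A$ be given by \eqref{eq:A}, with arbitrary $q$ and arbitrary sample positions, and let $m\ge Ck\Lambda^3$.
\begin{enumerate}
\item[(a)] Suppose that $x\in\Q^n$ and that $b_i=(Ax)_i$ for at least $(\frac12+\eps)m$ indices. Then a deterministic algorithm computes $x$ in time polynomial in $n$ and in the bit lengths of $q$ and $b$.
\item[(b)] Suppose that $x\in\Z^n$, that $\|x\|_\infty\le2^\beta$ for a given integer $\beta\ge0$, and that
\[
 |b_i-(Ax)_i|\le\eta:=q^{n^2}2^{-Ck\Lambda^2}
\]
for at least $(\frac12+\eps)m$ indices. Then a deterministic algorithm computes $x$ in time polynomial in $n$, $\beta$ and the bit lengths of $q$ and $b$.
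\end{enumerate}
\end{theorem}

The remaining entries of $b$ are arbitrary and may depend on $x$. Neither the number of samples nor the tolerance $\eta$ depends on the size of the entries of $x$.

The tolerance is very small, and part (b) does not cover dense noise of ordinary size. Some restriction of this kind is unavoidable at this level of generality. If all $n$ samples are taken, then setting the first quarter of them to zero hides a unit spike at position $1$ up to an error of about $q^{n^2/16}$.

The proof also gives the following result on interpolation with errors.

\begin{theorem}\label{thm:poly}
Let $\rho>1$ be rational, let $\Lambda$ be as in \eqref{eq:Lambda}, and let $1\le t_1<\dots<t_m\le n$ be integers with $m\ge Ck\Lambda^3$. Let $F\in\Q[X]$ have degree at most $n$ and at most $k$ terms. Then $F$ can be computed from the values $F(\rho^{t_1}),\dots,F(\rho^{t_m})$, even if up to $(\frac12-\eps)m$ of them are replaced by arbitrary rationals. The algorithm is deterministic and runs in time polynomial in $n$ and in the input length.
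\end{theorem}

For instance, with $\rho=2$ one corrects $e$ errors using $(2+\eps)e+O_\eps(k\log^3n)$ evaluations. Here $n$ bounds both the degree and the exponents $t_i$. The usual minimum distance argument shows that little more is possible.

\begin{proposition}\label{prop:lower}
Let $2k<n$ and $m<2k+2e$. In either model there are admissible integer signals $x\ne x'$ and data $b$ which differ from each of $Ax$ and $Ax'$ in at most $e$ entries.
\end{proposition}

Finally, the recovered signal is a global minimizer of Potts functionals. So Theorem~\ref{thm:main} solves these non-convex problems on the instances it covers.

\begin{proposition}\label{prop:potts}
Assume the hypotheses of Theorem~\ref{thm:main}(a) in the jump model. Then $x$ is the unique minimizer of $\|\nabla x'\|_0+\|Ax'-b\|_0$ over $x'\in\R^n$. If $b=Ax$ and $p\ge1$, it is also the unique minimizer of \eqref{eq:potts} for all sufficiently small $\gamma>0$. The same holds in the sparse model with the penalty $\|x'\|_0$.
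\end{proposition}

These four statements are proved in Section~\ref{ssec:final}.

\section{Recovery by local decoding and voting}\label{sec:alg}

\subsection{Reduction to exponential sums}\label{ssec:reduction}

For $c\in\R^{n+1}$ we put
\[
 f_c(t)=\sum_{l=1}^{n+1}c_l\rho^{lt},\qquad M_c(t)=\max_l|c_l|\rho^{lt},\qquad
 w_l(t)=q^{t^2}\rho^{lt}=q^{(t-l)^2-l^2}.
\]
In each model we define an unknown vector $d\in\R^{n+1}$, data $y_i$, a linear map $c\mapsto Y_c$, and weights $v_l$.
\begin{itemize}
\item \emph{Sparse model.} Let $d=(x,0)$, $y_i=q^{-t_i^2}b_i$, $Y_c=f_c$ and $v_l(t)=\rho^{lt}$.
\item \emph{Jump model.} Let $d_l=x_l-x_{l-1}$, where $x_0=x_{n+1}=0$. Let $y_i=b_i$ and
\[
 Y_c(t)=\sum_{s=1}^tq^{s^2}f_c(s),\qquad v_l(t)=\min\{w_l(t),w_l(t+1)\}.
\]
\end{itemize}
In both cases $\|d\|_0\le k+2$. With $c_l=q^{l^2}d_l$, an exact sample satisfies $y_i=g+Y_c(t_i)$. The offset $g$ is zero in the sparse model and an unknown constant in the jump model. For the latter, note that the first difference of the blurred signal is $\sum_ld_lq^{(t-l)^2}=q^{t^2}f_c(t)$.

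By linearity we can subtract the contribution of an estimate from the data. From now on $c$ denotes the coefficients of such a residual, and $y$ the corresponding data. We assume
\begin{equation}\label{eq:residual}
 1\le\|c\|_0\le K\le n,\qquad 2^{-\beta'}\le|c_l|\le2^{\beta'}\ \text{ whenever }c_l\ne0,
\end{equation}
with known integers $K$ and $\beta'$. We use the parameters
\[
 N=\lceil16/\eps\rceil,\qquad \Gamma=2^{32N^2},\qquad \tau_K=2^{-80N^4K\Lambda^2}.
\]
Sample $i$ is called \emph{clean} if
\begin{equation}\label{eq:clean}
 |y_i-g-Y_c(t_i)|\le\tau_K\min_{l:\,c_l\ne0}|c_l|v_l(t_i).
\end{equation}
A \emph{vote} is a pair $(j,\pm1)$. It is \emph{correct} if $\pm c_j>0$ and \emph{wrong} otherwise.

\subsection{Blocks, candidates and votes}

Let $\kappa$ run through the powers of two from $1$ to the least power of two $\kappa_{\max}\ge K$. We discard fewer than $N^2\Lambda\kappa_{\max}$ samples at the end, so that this number divides the number of those remaining. For each $\kappa$ we split the remaining samples into consecutive \emph{blocks of order $\kappa$}, each consisting of
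\[
 D=N^2\Lambda\kappa
\]
samples. The blocks form binary trees under inclusion. We shall often use that $\Lambda\ge3$ and that, for every block,
\begin{equation}\label{eq:sizes}
 D\le n\le2^\Lambda,\qquad K\le2^\Lambda,\qquad \Lambda\kappa\le D/1000,\qquad \tau_K\le2^{-40N^2\Lambda D}.
\end{equation}

The \emph{interval} $[B]$ of a block $B$ is the convex hull of the intervals $[t_i,t_i+1]$, $i\in B$. We write $[B]=[z-r,z+r]$ and define its enlargement $B^*=[z-\Gamma r,z+\Gamma r]$. Note that $D/2\le r\le n/2$.

A \emph{candidate} for a block $B$ of order $\kappa$ is a triple $(c',j,g')$ with $\|c'\|_0\le\kappa$, $c'_j\ne0$ and
\begin{equation}\label{eq:cand}
 M_{c'}(t)\le2^{9D}|c'_j|\rho^{jt}\qquad\text{for all }t\in[B].
\end{equation}
In the sparse model we also require $g'=0$. It suffices to check \eqref{eq:cand} at the two endpoints. The candidate \emph{captures} the sample $i\in B$ if
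\begin{equation}\label{eq:capture}
 |y_i-g'-Y_{c'}(t_i)|\le2^{-D}|c'_j|v_j(t_i).
\end{equation}
Its vote is $(j,\sign c'_j)$.

\medskip
\noindent\textbf{Algorithm 1 (voting).}
Process the blocks in order of decreasing size. For each block:
\begin{enumerate}
\item Compute the list of candidates described in Section~\ref{ssec:local}.
\item Go through the list. Whenever a candidate captures at least $2D/N$ samples which have no vote yet, \emph{accept} it and give its vote to these samples.
\end{enumerate}

The following proposition is the core of the paper. It is proved in Section~\ref{ssec:votes}.

\begin{proposition}\label{prop:votes}
Under \eqref{eq:residual}, Algorithm 1 runs in time polynomial in $n$, $\beta'$ and the input length. All clean samples receive a correct vote, with at most $3m/N+O(N^2\Gamma K\Lambda^3)$ exceptions. The implied constant is absolute.
\end{proposition}

\subsection{Computation of the candidates}\label{ssec:local}

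We use two subroutines, whose proofs are in Section~\ref{ssec:subroutines}. The first turns scattered and mostly wrong values of an analytic function into a short list of guesses for its values on a fine arithmetic progression.

\begin{lemma}\label{lem:list}
Let $u_1,\dots,u_D\in[-1,1]$ be rationals at mutual distance at least $2^{-\Lambda}$, and let $\xi_1,\dots,\xi_D\in\Q$. For each rational base point $u_0\in[-1,1]$ one can compute in polynomial time at most $2N$ sequences $(a_s)_{0\le s<D}$ with the following property.

Let $\psi$ be entire, real on $\R$, and bounded by $1$ on the disc $|u|\le\Gamma$. Suppose that $|\psi(u_i)-\xi_i|\le2^{-40N^2\Lambda D}$ for at least $2D/N$ indices. Then there is a union $E$ of at most $12D$ intervals, of total length at most $1/2$, such that for $u_0\notin E$ we have $u_0+D^{-2}\le1$ and one of the sequences satisfies
\[
 |a_s-\psi(u_0+sD^{-3})|\le2^{-17D}\qquad(0\le s<D).
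\]
\end{lemma}

The second subroutine is Prony's method with a known finite set of possible nodes.

\begin{lemma}\label{lem:prony}
Let $\zeta_l\in[\frac12,2]$ be finitely many given rationals at mutual distance at least $\delta$, where $0<\delta\le1$. Let rationals $\tau$ and $a_0,\dots,a_{2\kappa-1}$ be given. Suppose that $|a_s-\sum_l\alpha_l\zeta_l^s|\le\tau$ for all $s$ and some real vector $\alpha$ with $\|\alpha\|_0\le\kappa$. Then one can compute in polynomial time a vector $\alpha'$ with $\|\alpha'\|_0\le\kappa$ and $\|\alpha'-\alpha\|_\infty\le(7/\delta)^{3\kappa}\tau$.
\end{lemma}

Let $B$ be a block of order $\kappa$ with $[B]=[z-r,z+r]$, and put $u_i=(t_i-z)/r$ for $i\in B$. We run the following steps for every $j\in\{1,\dots,n+1\}$, every power of two $\nu\in[2^{-\beta'},2^{\beta'}]$, and every $u_0\in D^{-3}\Z\cap[-1,1]$.

\emph{Step 1, sparse model.} Apply Lemma~\ref{lem:list} at $u_0$ to the values $\xi_i=2^{-9D}y_i/(\nu\rho^{jt_i})$. Multiply the resulting sequences by $2^{9D}$.

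\emph{Step 1, jump model with $j>z+r$.} For every sample $i^*$, inside or outside $B$, apply Lemma~\ref{lem:list} to
\[
 \xi_i=2^{-9D}\,\frac{y_i-y_{i^*}}{\nu w_j(t_i)}.
\]
For every sequence $a'$ at the base point $u_0$ and every sequence $a''$ at the base point $u_0-1/r$, form
\begin{equation}\label{eq:diff}
 a_s=2^{9D}\Big(a'_s-\frac{w_j(t-1)}{w_j(t)}\,a''_s\Big),\qquad t=z+r(u_0+sD^{-3}).
\end{equation}

\emph{Step 2.} For each sequence from Step 1, apply Lemma~\ref{lem:prony} to its first $2\kappa$ terms. Use $\tau=2^{-6D}$, $\delta=2^{-5\Lambda}$ and the nodes
\[
 \zeta_l=\rho^{(l-j)rD^{-3}}\qquad\text{for those }l\in\{1,\dots,n+1\}\text{ with }\rho^{|l-j|r}\le2^D.
\]
Put $c'_l=\nu\alpha'_l\rho^{(j-l)(z+ru_0)}$ for these $l$, and $c'_l=0$ otherwise.

\emph{Step 3.} In the sparse model take $g'=0$. In the jump model try $g'=y_i-Y_{c'}(t_i)$ for each $i\in B$. Keep those triples $(c',j,g')$ which are candidates.

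In the jump model with $j<z-r$, Steps 1 and 2 are carried out after a reflection. Replace each exponent $l$ by $-l$ and each sample $(t_i,y_i)$ by $(-t_i-1,-y_i)$. The function $\tilde Y(t)=-Y_c(-t-1)$ satisfies $\tilde Y(t)-\tilde Y(t-1)=q^{t^2}f_c(-t)$. The intervals $[t_i,t_i+1]$ are reflected about zero, and the values $v_l(t_i)$ are preserved. So this is the previous case with a translated range of indices.

Runs in which a step is undefined or a subroutine fails are dropped. Irrational powers of $\rho$, including the ratio $\rho^{t-j-1/2}$ in \eqref{eq:diff}, are replaced by rational approximations of relative error at most $2^{-20D}$. The nodes lie in $[0.99,1.01]$. Since $\ln\rho\ge4\cdot2^{-\Lambda}$, they are $2^{-4\Lambda}$-separated before rounding and $2^{-5\Lambda}$-separated afterwards. There are polynomially many runs, and each takes polynomial time.

\subsection{Updating the estimate}

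Suppose that the entries of $d$ lie in a set $\mathcal R\subset\Q$ with $0\in\mathcal R$ and $|\mathcal R|\le2^L$, where $L\ge\Lambda$. We assume that the $i$-th smallest element of $\mathcal R$ can be computed in time polynomial in $L$. For each coordinate $j$ we keep weights $\pi_j$ on $\mathcal R$.

\medskip
\noindent\textbf{Algorithm 2 (recovery).}
Set $\pi_j(0)=1$ and $\pi_j(a)=2^{-2L}$ for $a\ne0$. Then repeat:
\begin{enumerate}
\item Let $\hat d_j$ be a median of $\pi_j$, for every $j$.
\item Run Algorithm 1 on the residual data of $\hat d$. Let $\lambda_j$ be $\eps/(2m)$ times the sum of the signs of all votes with index $j$.
\item For each $j$, multiply $\pi_j(a)$ by $1+|\lambda_j|$ if $\lambda_j(a-\hat d_j)>0$, and by $1-|\lambda_j|$ otherwise.
\end{enumerate}

The stopping test is given in Section~\ref{ssec:final}. The large initial weight at zero is what prevents wrong votes from making the estimate dense.

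\begin{lemma}\label{lem:search}
Let $\|d\|_0\le k'$, where $k'\ge1$. Suppose that, whenever $\hat d\ne d$ and $\|\hat d\|_0\le16k'/\eps$, Step 2 yields at most $m$ votes, and that at least $(1+\eps)m/2$ of them are pairs $(j,\pm1)$ with $\pm(d_j-\hat d_j)>0$. Then $\hat d=d$ after at most $8Lk'/\eps^2$ updates.
\end{lemma}

After $T$ updates, each $\pi_j$ is constant on each of $O(T+1)$ intervals of $\mathcal R$, and its values have polynomial bit length. So Steps 1 and 3 take polynomial time.

\section{Proofs}\label{sec:proofs}

\subsection{Exponential sums are rarely small}

We begin with an elementary estimate. If $\zeta_1,\dots,\zeta_J\in[0,2]$ have mutual distance at least $\delta$, then
\begin{equation}\label{eq:vander}
 \max_l|\alpha_l|\le(3/\delta)^{J-1}\max_{0\le s<J}\Big|\sum_l\alpha_l\zeta_l^s\Big|.
\end{equation}
Indeed, the moduli of the coefficients of each Lagrange polynomial for these nodes sum to at most $(3/\delta)^{J-1}$.

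We also use a classical zero count \cite[Part III, No.~206.2]{PS}. Consider a non-zero sum of $J$ exponentials $\alpha_le^{\mu_lu}$ whose exponents $\mu_l$ lie in a real interval of length $\Delta$. It has at most $J-1+\Delta H/(2\pi)$ zeros in a closed horizontal strip of height $H$.

\begin{lemma}\label{lem:small}
Let $1\le\|h\|_0\le J$. In any set of real numbers at mutual distance at least $1$, fewer than $J$ points satisfy $|f_h(t)|\le2^{-9\Lambda J}M_h(t)$.
\end{lemma}

\begin{proof}
We may assume $J=\|h\|_0$, so that $J\le n+1\le2^{\Lambda-1}$. Let $\theta=\ln\rho$ and $\omega=\min\{1/8,1/(4n\theta)\}$. By \eqref{eq:Lambda}, $\theta\omega\ge2^{-\Lambda-1}$. Fix $t\in\R$ and consider
\[
 F(u)=\frac{f_h(t+u)\rho^{-u}}{M_h(t)}=\sum_l\alpha_le^{\theta(l-1)u},\qquad\max_l|\alpha_l|=1 .
\]
We have $|F|\le2J$ on the disc $|u|\le2\omega$. The nodes $e^{\theta(l-1)\omega/J}$ lie in $[1,2]$ and are $2^{-2\Lambda}$-separated. By \eqref{eq:vander}, some $u_0\in[0,\omega]$ satisfies $|F(u_0)|\ge2^{-3\Lambda(J-1)}$.

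Suppose that $F$ has no zero in $|u|<2\omega$. Then $U=\log_2(2J/|F|)$ is non-negative and harmonic there. Harnack's inequality gives $U(0)\le3U(u_0)\le9\Lambda J$, and so $|F(0)|>2^{-9\Lambda J}$.

Hence each point in question is within distance $2\omega\le1/4$ of a complex zero of $f_h$, and different points give different zeros. The strip $|\operatorname{Im}u|\le2\omega$ contains at most $J-1+4\omega n\theta/(2\pi)<J$ zeros.
\end{proof}

To apply this to samples, we write $V_h(t)=\max_l|h_l|v_l(t)$.

\begin{lemma}\label{lem:transfer}
Let $h\ne0$ and $g_0\in\R$, with $g_0=0$ in the sparse model. Suppose that $|g_0+Y_h(t_i)|\le\tau V_h(t_i)$ at $J+1$ samples. Then the convex hull of their positions contains $J$ points, at mutual distance at least $1$, where $|f_h|\le2\tau M_h$.
\end{lemma}

\begin{proof}
In the sparse model $Y_h=f_h$ and $V_h=M_h$, so the claim is clear. In the jump model, let $t<t'$ be consecutive ones among the given positions. We have $V_h(t)\le q^{(t+1)^2}M_h(t+1)$ and $V_h(t')\le q^{t'^2}M_h(t')$. Therefore
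\[
 \Big|\sum_{s=t+1}^{t'}q^{s^2}f_h(s)\Big|\le2\tau\sum_{s=t+1}^{t'}q^{s^2}M_h(s).
\]
A weighted average of the continuous function $f_h/M_h$ over points of $[t+1,t']$ thus has modulus at most $2\tau$. The function attains this average in that interval. The $J$ intervals obtained in this way have mutual distance at least $1$.
\end{proof}

Taking $\tau=0$, we obtain for every $h\ne0$ that
\begin{equation}\label{eq:zeros}
 g_0+Y_h\text{ vanishes at no more than }\|h\|_0\text{ samples.}
\end{equation}

\subsection{The two subroutines}\label{ssec:subroutines}

We use two standard inequalities for a real polynomial of degree at most $D_1$; see \cite{BE}. By Bernstein's estimate, each coefficient has modulus at most $3^{D_1}$ times the maximum modulus on $[-1,1]$. By the Remez inequality, this maximum is at most $32^{D_1}$ times the supremum on any subset of $[-1,1]$ of measure at least $1/4$.

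\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $D_1=\lfloor D/N\rfloor$. Since $(D_1+1)(N+1)>D$, linear algebra gives a non-zero rational polynomial $Q(u,\xi)$, of degree at most $D_1$ in $u$ and at most $N$ in $\xi$, with $Q(u_i,\xi_i)=0$ for all $i$. We scale it so that its largest coefficient has modulus $1$. It has at most $2^D$ coefficients.

Put $\vartheta=2^{-30ND}$ and $P=Q^2-\vartheta^2$. For each $i\le2N$ we output the sequence whose $s$-th term approximates the $i$-th smallest distinct real root of $P(u_0+sD^{-3},\cdot)$ to within $2^{-18D}$. If that root is undefined we use $0$. Real root isolation does this in polynomial time \cite{BPR}.

Let $\psi$ be as in the lemma, and put $F(u)=Q(u,\psi(u))$. We first show that
\begin{equation}\label{eq:Qsmall}
 |F(u)|<\vartheta\qquad\text{on }[-1,1].
\end{equation}
At the at least $2D/N$ points of approximate agreement we have $|F(u_i)|\le2^{2D-40N^2\Lambda D}$. Let $R$ be the Lagrange interpolant of $F$ at these points. On $|u|\le\Gamma$,
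\[
 |R(u)|\le D\,(2^{\Lambda+1}\Gamma)^D\,2^{2D-40N^2\Lambda D}\le2^{-32ND}.
\]
The function $F-R$ is bounded by $2^{D+1}\Gamma^{D/N}$ on this disc and has at least $2D/N$ zeros in $[-1,1]$. We divide by the corresponding linear factors and apply the maximum principle. On $[-1,1]$ this gives
\[
 |F-R|\le2^{D+1}\Gamma^{D/N}(4/\Gamma)^{2D/N}\le2^{2D-32ND},
\]
and \eqref{eq:Qsmall} follows.

Write $Q=\sum_{i=0}^NQ_i(u)\xi^i$, and choose $Q_*$ among the $Q_i$ with a coefficient of modulus $1$. Its maximum modulus on $[-1,1]$ is at least $3^{-D_1}$. Together with \eqref{eq:Qsmall}, this shows that $Q$ has positive degree in $\xi$. By the Remez inequality, the set
\[
 E_1=\{u\in[-1,1]:|Q_*(u)|\le100^{-D}\}
\]
has measure less than $1/4$. It consists of at most $D_1+1$ intervals.

Let $u\in[-1,1]\setminus E_1$. Suppose that $|Q(u,\cdot)|\le\vartheta$ on $[\psi(u)-2^{-18D},\psi(u)]$. Lagrange interpolation at $N+1$ equally spaced points of this interval then gives
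\[
 |Q_*(u)|\le(N+1)(3N2^{18D})^N\vartheta<100^{-D},
\]
a contradiction. In view of \eqref{eq:Qsmall}, the largest root of $P(u,\cdot)$ below $\psi(u)$ therefore exists and is within $2^{-18D}$ of $\psi(u)$.

It remains to see that the rank of this root is locally constant. Let $P^\circ$ be the product of the distinct irreducible factors of $P$ in $\Q[u,\xi]$ which involve $\xi$. Let $E_2$ consist of the zeros of the leading $\xi$-coefficient of $P$ and of the resultant of $P^\circ$ and $\partial_\xi P^\circ$. Then $|E_2|\le2D_1+8ND_1\le10D$. On an interval avoiding $E_2$, the distinct real roots of $P(u,\cdot)$ are constant in number and continuous in $u$. By \eqref{eq:Qsmall}, $\psi$ meets none of them. So the number of roots below $\psi(u)$ is constant on such an interval.

Let $E$ be the set of $u_0\in[-1,1]$ for which $[u_0,u_0+D^{-2}]$ meets $E_1\cup E_2\cup\{1\}$. It is a union of at most $12D$ intervals of total length at most $1/4+12/D\le1/2$. For $u_0\notin E$, one of our sequences is within $2\cdot2^{-18D}$ of the values of $\psi$.
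\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prony}]
By linear programming we find a monic polynomial $P=\sum_{i=0}^\kappa P_iX^i$ with
\[
 \sum_i|P_i|\le3^\kappa,\qquad\Big|\sum_iP_ia_{s+i}\Big|\le3^\kappa\tau\quad(0\le s<\kappa).
\]
Such a polynomial exists: take $\prod_{\alpha_l\ne0}(X-\zeta_l)$ times a power of $X$. Any solution satisfies $|\sum_l\alpha_lP(\zeta_l)\zeta_l^s|\le2\cdot3^\kappa\tau$ for $s<\kappa$. By \eqref{eq:vander}, $|\alpha_lP(\zeta_l)|\le2(9/\delta)^\kappa\tau$ for all $l$.

Let $S=\{l:|P(\zeta_l)|<(\delta/2)^\kappa\}$. Each node with index in $S$ is at distance less than $\delta/2$ from a root of $P$, so $|S|\le\kappa$. For $l\notin S$ we have $|\alpha_l|\le2(18/\delta^2)^\kappa\tau$.

Let $\alpha'$ be supported on $S$ and solve $\sum_{l\in S}\alpha'_l\zeta_l^s=a_s$ for $s<|S|$. By \eqref{eq:vander} again, for $l\in S$,
\[
 |\alpha'_l-\alpha_l|\le(3/\delta)^\kappa\big(1+2\kappa2^\kappa(18/\delta^2)^\kappa\big)\tau\le(7/\delta)^{3\kappa}\tau.\qedhere
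\]
\end{proof}

\subsection{Most clean samples vote correctly}\label{ssec:votes}

The following notions depend on the unknown residual and are used only in the analysis. For an order $\kappa$, with $D=N^2\Lambda\kappa$, let
\[
 I_l(\kappa)=\{t\in\R:|c_l|\rho^{lt}\ge2^{-8D}M_c(t)\}.
\]
After taking logarithms, this set is defined by affine inequalities. So it is a closed interval, possibly empty or unbounded. It is empty if $c_l=0$. Let $\hat I_l(\kappa)$ be the convex hull of those intervals $[t_i,t_i+1]\subset I_l(\kappa)$ for which $i$ is clean. A block $B$ of order $\kappa$ is called
\begin{itemize}
\item \emph{flat} if there is a $j$ with $B^*\subset\hat I_j(\kappa)$ and $j\notin B^*$;
\item \emph{crowded} if the set $S_B=\{l:I_l(2\kappa)\cap[B]\ne\emptyset\}$ has more than $\kappa$ elements.
\end{itemize}
By definition,
\begin{equation}\label{eq:negligible}
 |c_l|\rho^{lt}<2^{-16D}M_c(t)\qquad\text{for }l\notin S_B,\ t\in[B].
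\end{equation}
We call $B$ \emph{regular} if it is flat and if neither $B$ nor any block containing it is crowded.

\begin{lemma}\label{lem:cover}
All but $O(N^2\Gamma K\Lambda^3)$ clean samples lie in a regular block.
\end{lemma}

\begin{proof}
Fix an order. The intervals $[B]$ have disjoint interiors. So a given real number lies in $B^*$ for at most $2(\Gamma+1)$ blocks with half-length in a given range $[2^i,2^{i+1})$. Hence it lies in $B^*$ for at most $2(\Gamma+1)\Lambda$ blocks in total.

Suppose that a block $B$ of order $\kappa$ contains a clean sample and is not flat, and that $[B]$ meets $I_l(\kappa)$. If $[B]\not\subset I_l(\kappa)$, then $[B]$ contains an endpoint of $I_l(\kappa)$. Otherwise $[B]$ meets $\hat I_l(\kappa)$, and so $B^*$ contains an endpoint of $\hat I_l(\kappa)$ or the point $l$. In every case $B^*$ contains one of at most five points determined by $l$ and $\kappa$. The number of such pairs $(B,l)$ of a given order is therefore at most
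\[
 Z=10(\Gamma+1)\Lambda K .
\]

Now consider a clean sample which is not discarded and lies in no regular block. There are two cases.

Suppose first that no block containing it is crowded. Then its block of order $1$ is not flat. This block meets some $I_l(1)$, because these intervals cover $\R$. There are at most $Z$ such blocks, and they contain at most $N^2\Lambda Z$ samples.

Otherwise, let $\kappa$ be the order of the largest crowded block containing the sample. Then $\kappa<\kappa_{\max}$, since $\|c\|_0\le\kappa_{\max}$. The parent of this block is not flat, for otherwise it would be regular. The parent has order $2\kappa$ and meets $I_l(2\kappa)$ for more than $\kappa$ indices $l$. There are thus at most $Z/\kappa$ such parents, and they contain at most $2N^2\Lambda Z$ samples.

We sum over the at most $\Lambda+1$ orders and add the fewer than $2N^2\Lambda K$ discarded samples.
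\end{proof}

\begin{lemma}\label{lem:sound}
If a block $B$ of order $\kappa$ is not crowded, then any candidate for $B$ with a wrong vote captures at most $2\kappa$ clean samples.
\end{lemma}

\begin{proof}
Let $(c',j,g')$ be such a candidate and put $h=c-c'$. As the vote is wrong, $|h_j|\ge|c'_j|>0$. By \eqref{eq:cand} we have $M_{c'}\le2^{9D}M_h$ on $[B]$. Applying \eqref{eq:cand} at $t_i$ and $t_i+1$ also gives $V_{c'}(t_i)\le2^{9D}|c'_j|v_j(t_i)\le2^{9D}V_h(t_i)$ for $i\in B$. Consequently
\begin{equation}\label{eq:compare}
 M_c\le2^{10D}M_h\ \text{ on }[B],\qquad V_c(t_i)\le2^{10D}V_h(t_i)\ \text{ for }i\in B.
\end{equation}
At a captured clean sample, \eqref{eq:clean} and \eqref{eq:capture} yield
\[
 |g-g'+Y_h(t_i)|\le(2^{-D}+2^{10D}\tau_K)V_h(t_i)\le2^{1-D}V_h(t_i).
\]
Suppose that there are $2\kappa+1$ such samples. By Lemma~\ref{lem:transfer}, there are $2\kappa$ points of $[B]$, at mutual distance at least $1$, where $|f_h|\le2^{2-D}M_h$.

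Let $h^\circ$ be the restriction of $h$ to the union of $S_B$ and the support of $c'$. Then $1\le\|h^\circ\|_0\le2\kappa$. By \eqref{eq:negligible} and \eqref{eq:compare}, each omitted term has modulus less than $2^{-6D}M_h$ on $[B]$. Hence $M_{h^\circ}=M_h$ and $|f_h-f_{h^\circ}|\le2^{-5D}M_h$ there. At the $2\kappa$ points we obtain
\[
 |f_{h^\circ}|\le2^{3-D}M_{h^\circ}\le2^{-18\Lambda\kappa}M_{h^\circ}.
\]
This contradicts Lemma~\ref{lem:small}.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $B$ be flat and not crowded, and suppose that it contains at least $2D/N$ clean samples. Then its list contains a candidate which captures all clean samples of $B$.
\end{lemma}

\begin{proof}
Let $j$ be as in the definition of flatness, and let $\nu$ be the power of two with $\nu/2<|c_j|\le\nu$. Put
\[
 \varphi(u)=\frac{f_c(z+ru)}{\nu\rho^{j(z+ru)}}=\sum_l\alpha_l2^{\mu_lu},\qquad
 \alpha_l=\frac{c_l\rho^{(l-j)z}}{\nu},\quad\mu_l=(l-j)r\log_2\rho .
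\]
Since $B^*\subset I_j(\kappa)$, we have
\begin{equation}\label{eq:alpha}
 |\alpha_l|2^{\Gamma|\mu_l|}\le2^{8D}.
\end{equation}

\emph{Values of $\varphi$.} We claim that some run of Step 1 has $[u_0,u_0+D^{-2}]\subset[-1,1]$ and produces a sequence with
\begin{equation}\label{eq:values}
 |a_s-\varphi(u_0+sD^{-3})|\le2^{-7D}\qquad(0\le s<D).
\end{equation}
Note that a set $E$ as in Lemma~\ref{lem:list}, or any translate of it, contains at most $D^3/2+12D$ points of $D^{-3}\Z$.

In the sparse model, \eqref{eq:alpha} shows that $\psi=2^{-9D}\varphi$ is bounded by $1$ on $|u|\le\Gamma$. At clean samples $|\psi(u_i)-\xi_i|\le\tau_K$. So Lemma~\ref{lem:list} gives \eqref{eq:values} for any grid point $u_0\notin E$.

In the jump model we may assume, after reflection, that $j$ lies to the right of $B^*$. Then $w_j$ is increasing up to $\max B^*$. Let $t^*=t_{i^*}$ be the left endpoint of $\hat I_j(\kappa)$. The sample $i^*$ is clean, $t^*\le\min B^*$, and $[t^*,\max B^*]\subset I_j(\kappa)$. We extend $Y_c$ analytically by means of the entire functions
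\[
 G_l(t)=\begin{cases}\ \ \sum_{s\ge0}w_l(t-s),&l\ge t^*,\\[2pt] -\sum_{s\ge1}w_l(t+s),&l<t^*.\end{cases}
\]
In both cases $G_l(t)-G_l(t-1)=w_l(t)$. Hence $G(t)=\sum_lc_l(G_l(t)-G_l(t^*))$ satisfies
\begin{equation}\label{eq:G}
 G(t)-G(t-1)=q^{t^2}f_c(t),\qquad G(t_i)=Y_c(t_i)-Y_c(t^*).
\end{equation}

We now bound $G/w_j$. Let $t\in[t^*,\max B^*]$ be real. Put $\bar t=\min\{l,t\}$ if $l\ge t^*$, and $\bar t=t$ otherwise. Then $\bar t\in[t^*,t]$, and $\bar t$ maximizes $w_l$ on the half-line from $t$ over which $G_l(t)$ is summed. Comparison with a Gaussian series gives
\[
 |G_l(t)|\le2w_l(\bar t)\sum_{s\ge0}q^{s^2}\le2^\Lambda w_l(\bar t).
\]
As $\bar t\in I_j(\kappa)$ and $w_j$ is increasing, it follows that
\begin{equation}\label{eq:Gl}
 |c_lG_l(t)|\le2^{\Lambda+8D}\nu w_j(t).
\end{equation}
Next let $t$ be complex with $\operatorname{Re}t\in B^*$. The function $G_l/w_j$ is a series of exponentials with real exponents and coefficients of one sign. So its modulus at $t$ is at most its modulus at $\operatorname{Re}t$. Moreover $|w_j(t)|\ge w_j(\operatorname{Re}t)\ge w_j(t^*)$. Applying \eqref{eq:Gl} at $\operatorname{Re}t$ and at $t^*$, we obtain
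\[
 |G(t)|\le2K2^{\Lambda+8D}\nu|w_j(t)|\le2^{9D}\nu|w_j(t)|.
\]

Thus $\psi(u)=2^{-9D}G(z+ru)/(\nu w_j(z+ru))$ is bounded by $1$ on $|u|\le\Gamma$. At clean samples of $B$ we have $|\psi(u_i)-\xi_i|\le\tau_K$, by \eqref{eq:clean} for $i$ and $i^*$ and by \eqref{eq:G}. So Lemma~\ref{lem:list} applies. The interval $[-1+1/r,1]$ contains at least $1.9D^3$ grid points. For one of them, neither $u_0$ nor $u_0-1/r$ lies in $E$. By \eqref{eq:G}, with $t=z+ru$,
\[
 \varphi(u)=2^{9D}\Big(\psi(u)-\frac{w_j(t-1)}{w_j(t)}\psi(u-1/r)\Big).
\]
The ratio is at most $1$ on $[B]$. Hence \eqref{eq:diff} has error at most $3\cdot2^{-8D}$, including rounding. This proves \eqref{eq:values}.

\emph{Coefficients.} Let $S=\{l\in S_B:|\mu_l|\le D\}$. Then $j\in S$ and $|S|\le\kappa$. On $[-1,1]$, every term of $\varphi$ with $l\notin S$ has modulus at most $2^{-8D}$. For $l\notin S_B$ this follows from \eqref{eq:negligible} and $M_c(t)\le2^{8D}\nu\rho^{jt}$. For $|\mu_l|>D$ it follows from \eqref{eq:alpha}. These terms contribute at most $2^{-7D}$ in total.

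Rounding the nodes changes the remaining sum by at most $2\kappa D2^{-12D}$. So the hypothesis of Lemma~\ref{lem:prony} holds with $\tau=2^{-6D}$ and the coefficients $\alpha_l2^{\mu_lu_0}$, $l\in S$. Since $(7\cdot2^{5\Lambda})^{3\kappa}\le2^D$, Step 2 finds these coefficients to within $2^{-5D}$.

Passing from $u_0$ to another point of $[-1,1]$ multiplies an error by at most $2^{2D}$. Let $c^\circ$ be the restriction of $c$ to $S$. Including the final rounding, we get
\[
 |c'_l-c^\circ_l|\rho^{lt}\le2^{1-3D}\nu\rho^{jt}\qquad\text{for all }l\text{ and all }t\in[B].
\]
In particular $|c'_j|\ge\nu/3$, and \eqref{eq:cand} holds. Summing over the at most $2\kappa$ indices involved and adding the terms outside $S$ gives
\begin{equation}\label{eq:fit}
 |f_c(t)-f_{c'}(t)|\le2^{-2D}\nu\rho^{jt}\qquad\text{on }[B].
\end{equation}

\emph{Capture.} In the sparse model, \eqref{eq:fit} and \eqref{eq:clean} give \eqref{eq:capture} at every clean sample. In the jump model, let $i_0$ be the leftmost clean sample of $B$ and take $g'=y_{i_0}-Y_{c'}(t_{i_0})$. For a clean $i\in B$, we multiply \eqref{eq:fit} by $q^{t^2}$ and sum over $t_{i_0}<t\le t_i$. Since $w_j$ is increasing on $[B]$, we have $v_j(t_i)=w_j(t_i)$ and
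\[
 |y_i-g'-Y_{c'}(t_i)|\le(n2^{-2D}+2\tau_K)\nu w_j(t_i)\le2^{-D}|c'_j|v_j(t_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:votes}]
The running time was established in Section~\ref{ssec:local}. By Lemma~\ref{lem:cover} it suffices to consider the clean samples in the maximal regular blocks. These blocks are disjoint.

Once such a block $B$ has been processed, fewer than $2|B|/N$ of its clean samples are without a vote. Otherwise the candidate of Lemma~\ref{lem:complete} would have been accepted and would have given a vote to all of them. This accounts for at most $2m/N$ samples.

All votes given to samples of $B$ up to that moment come from $B$ or from blocks containing it, and none of these is crowded. In an uncrowded block, an accepted candidate gives its vote to at least $2D/N=2N\Lambda\kappa$ samples. By Lemma~\ref{lem:sound}, it gives a wrong vote to at most $2\kappa$ clean ones. Each sample receives at most one vote. So uncrowded blocks give wrong votes to at most $m/N$ clean samples in total.
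\end{proof}

\subsection{Convergence of the updates}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $T=\lfloor8Lk'/\eps^2\rfloor$. In every round $\sum_j|\lambda_j|\le\eps/2<1/4$.

We first show that the estimates stay sparse. The ratio $\sum_{a\ne0}\pi_j(a)/\pi_j(0)$ is initially at most $2^{-L}$. An update multiplies it by at most $(1+|\lambda_j|)/(1-|\lambda_j|)\le2^{4|\lambda_j|}$. If $\hat d_j\ne0$, then the ratio is at least $1$, so the values $|\lambda_j|$ of the preceding rounds sum to at least $L/4$. After at most $T$ updates we therefore have
\[
 \|\hat d\|_0\le\frac{T\eps/2}{L/4}\le\frac{16k'}{\eps}.
\]

The values whose weight is increased lie strictly on one side of a median, so they carry at most half of the weight. Hence the total weight of $\pi_j$ never increases, and it stays at most $1+2^{-L}$. The potential $\Phi=\sum_j\ln\pi_j(d_j)$ thus always satisfies $\Phi\le(n+1)2^{-L}\le1$. Initially $\Phi\ge-2Lk'\ln2$.

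Consider one of the first $T+1$ rounds, and suppose that $\hat d\ne d$. The weight $\pi_j(d_j)$ is multiplied by $1+\lambda'_j$, where $|\lambda'_j|=|\lambda_j|$. Here $\lambda'_j$ is at least $\eps/(2m)$ times the number of correct votes with index $j$ minus the number of wrong ones. This also holds when $\hat d_j=d_j$, since then all these votes are wrong. In total, correct votes outnumber wrong ones by at least $\eps m$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we find that $\Phi$ increases by at least
\[
 \sum_j\lambda'_j-\sum_j\lambda_j^2\ge\frac{\eps^2}{2}-\frac{\eps^2}{4}=\frac{\eps^2}{4}.
\]
If $\hat d\ne d$ in all of the first $T+1$ rounds, then $\Phi$ increases by more than $2Lk'$. Since $2Lk'\ge2Lk'\ln2+1$, this is impossible.
\end{proof}

\subsection{The main results}\label{ssec:final}

We put $k'=k+2$ and $K=\lceil17k'/\eps\rceil$. We choose $C=2^{O(1/\eps^2)}$ so large that $m\ge Ck\Lambda^3$ implies the following:
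\[
 K\le m,\qquad 2\eps m\ge2k+3,\qquad 2^{-Ck\Lambda^2}\le\min\{\tau_K,\ 2^{-2-9\Lambda(2k+2)}\},
\]
and the term $O(N^2\Gamma K\Lambda^3)$ in Proposition~\ref{prop:votes} is at most $\eps m/4$.

If $\hat d\ne d$ and $\|\hat d\|_0\le16k'/\eps$, then the residual has between $1$ and $K$ non-zero coefficients. Suppose that the $(\frac12+\eps)m$ uncorrupted samples are clean for it. Then Proposition~\ref{prop:votes} yields at least
\[
 \Big(\frac12+\eps\Big)m-\frac{3\eps m}{16}-\frac{\eps m}{4}\ge\frac{(1+\eps)m}{2}
\]
correct votes. So Lemma~\ref{lem:search} applies, and $d$ occurs among the estimates after polynomially many rounds. It remains to specify $\mathcal R$, to check that the uncorrupted samples are clean, and to recognize the right estimate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\mathcal R=\Z\cap[-2^{\beta+1},2^{\beta+1}]$ and $L=\beta+3+\Lambda$. The residual has coefficients $c_l=q^{l^2}(d_l-\hat d_l)$, so \eqref{eq:residual} holds with a polynomially bounded $\beta'$.

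In the jump model $|c_l|v_l(t_i)\ge q^{n^2}$ whenever $c_l\ne0$. In the sparse model the same holds with the additional factor $q^{-t_i^2}$, by which the data were multiplied as well. Since $\eta\le q^{n^2}\tau_K$, the uncorrupted samples are clean.

From each estimate we form a signal $\hat x$, using the first $n$ entries of $\hat d$ in the sparse model and their partial sums in the jump model. We stop if $\hat x$ has at most $k$ non-zero entries, respectively jumps, and $|b_i-(A\hat x)_i|\le\eta$ for at least $(\frac12+\eps)m$ indices. The true signal passes this test.

Suppose that some $\hat x\ne x$ passes it. Then $|(A(x-\hat x))_i|\le2\eta$ at $2\eps m\ge2k+3$ or more samples. The coefficient vector $h$ of the integer signal $x-\hat x$ satisfies $1\le\|h\|_0\le2k+2$, and the above lower bound applies to its non-zero terms. Lemma~\ref{lem:transfer}, with $\tau=2^{1-Ck\Lambda^2}$, gives $2k+2$ points at mutual distance at least $1$ where $|f_h|\le2^{-9\Lambda(2k+2)}M_h$. This contradicts Lemma~\ref{lem:small}.
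\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Exact samples are clean for every non-zero residual. By \eqref{eq:zeros}, the non-zero entries of $d$, together with the offset in the jump model, form the unique solution of the linear system given by the exact samples. By Cramer's rule, their numerators and denominators are at most $2^\beta$ in modulus. Here $\beta$ is polynomially bounded, and it can be computed from the input without knowing the support or the exact samples.

Cover $[-2^\beta,2^\beta]$ by intervals $[i2^{-2\beta},(i+1)2^{-2\beta})$, $i\in\Z$. Each contains at most one fraction with denominator at most $2^\beta$. Represent it by that fraction if there is one, and by its left endpoint otherwise. The representative can be found in polynomial time by continued fractions. Let $\mathcal R$ be the set of representatives and $L=3\beta+2+\Lambda$. Again \eqref{eq:residual} holds with a polynomially bounded $\beta'$.

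We use the same stopping test with $\eta=0$. It is correct by \eqref{eq:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $c$ be the coefficient vector of $XF(X)$. Then $\rho^{t}F(\rho^t)=f_c(t)$. In the sparse model, Algorithm 1 and its analysis involve only $\rho$ and not $q$. So the preceding proof applies with $d=c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $2k$ distinct unit spikes, or $2k$ unit steps with distinct jump positions. Since $A$ is rational, some non-zero integer combination $z$ of them has $Az=0$ at $\min\{m,2k-1\}$ samples. Then $\|Az\|_0\le2e$. Write $z=x-x'$, where each of $x$ and $x'$ uses $k$ of the spikes or steps. Let $b$ agree with $Ax'$ on $\lfloor\|Az\|_0/2\rfloor$ of the samples where $Az\ne0$, and with $Ax$ on all other samples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potts}]
We treat the jump model; the sparse model is the same. Let $e=\|Ax-b\|_0$, and let $x'\ne x$ have $k_1$ jumps. By \eqref{eq:zeros}, $Ax$ and $Ax'$ agree at no more than $k+k_1+2$ samples. Since $m-2e\ge2\eps m\ge2k+3$,
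\[
 k_1+\|Ax'-b\|_0\ge m-e-k-2>k+e .
\]
This proves the first claim.

Now let $b=Ax$ and $k_0=\|\nabla x\|_0$. By \eqref{eq:zeros}, no other signal with at most $k_0$ jumps fits $b$ exactly. Hence $P_\gamma(x')>P_\gamma(x)=\gamma k_0$ for every $x'\ne x$ with at least $k_0$ jumps. The images under $A$ of the signals with fewer jumps form a finite union of subspaces which does not contain $b$. Their data terms are therefore bounded below by a positive number, which exceeds $\gamma k_0$ for small $\gamma$.
\end{proof}

\section{Conclusion and outlook}

We have shown that jump-sparse and sparse signals can be recovered exactly, in polynomial time, from incomplete Gaussian-blurred data of which almost half is corrupted, provided that the rest is exact. For integer signals, exponentially small errors are allowed. The number of samples is linear in the number of jumps up to logarithmic factors. The guarantee holds for all signals, sampling patterns and outlier positions at once.

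The algorithm is meant as a complexity result. Its constants are large, and we have not implemented it. Our analysis concerns the untruncated Gaussian kernel, and it says nothing about the ADMM iteration of \cite{SWD}.

It remains open whether the logarithmic factors can be removed, and whether the limit $m=2k+2e$ can be reached in polynomial time. It would also be interesting to treat other totally positive kernels, and to find conditions on the samples and outliers under which dense noise of realistic size is tolerated.

\end{document}
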